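# Decision tree bounds for partitioning algorithms computing power indices in weighted voting games

Claude

*Autonomous unpublished manuscript*

**Two fixed halves: $\Theta(2^{n/2})$ tests**

**Freely changing parts: $O(n^4)$ tests with parts of size $\lfloor n/2\rfloor$, exponentially many with parts of size $(1/2-\varepsilon)n$**

**Abstract:**

Meglicki's partitioning algorithm computes all Banzhaf indices in time $O(n2^{n/2})$, also for real weights, and he asked for a faster one. His algorithm only compares coalitions inside one half of the players and tests coalitions against the quota. We study decision trees for real weights that use quota tests together with signs of arbitrary polynomials in the quota and the weights of some part of the players.

With two fixed halves, $\Omega(2^{n/2})$ tests are necessary, even for one player and with randomization. In this model exactly the factor $n$ can be removed from the running time. Deterministic trees that compare coalitions inside $o(n)$ adaptively chosen halves still need $(4/3)^{n/2-o(n)}$ tests.

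When parts may change freely there is a sharp threshold at one half. For fixed $\varepsilon>0$, parts of size $(1/2-\varepsilon)n$ require exponentially many tests, while parts of size $\lfloor n/2\rfloor$ allow $O(n^4)$. The last bound counts tests, not time. The lower bounds are unconditional, but concern only these models.

## Table of contents

1. Introduction
2. Preliminaries
3. Problem
4. Known solutions
5. Outline of the solution
6. Technical problem
7. Families of tied coalitions
8. Main result
9. Comparison with other bounds
10. Integer weights
11. Further research, open problems and conclusion

## 1 Introduction

In a weighted voting game a proposal passes when the total weight of its supporters reaches the quota. The Banzhaf index measures how often the vote of a given player decides the outcome. Computing it exactly is #P-hard.

Meglicki [15] splits the players into two halves, builds a generating function for each half, and joins the two by a linear sweep. This takes time $O(n2^{n/2})$ for real weights, and also $O(nq)$ for integer weights with quota $q$. He asks whether the first bound can be lowered.

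We ask how much can be gained without changing the way such an algorithm examines the weights. With a fixed partition the gain is exactly a factor $n$. Choosing the partition cleverly leaves the number of tests exponential, and so does using any number of overlapping parts of size $(1/2-\varepsilon)n$. If the halves may be changed freely, however, polynomially many tests suffice.

## 2 Preliminaries

**Defs 1** A *game* $[q;w_1,\dots,w_n]$ has players $P=\{1,\dots,n\}$, real weights $w_i\ge0$ and a quota $0<q\le w(P)$. A coalition $S$ *wins* if $w(S)\ge q$.

We treat a game as a point $z=(w,q)\in\mathbb R^{n+1}$ and a coalition as a 0/1 vector. We put $h_S=(S,-1)$, so that $\langle h_S,z\rangle=w(S)-q$. The last coordinate of $r\in\mathbb R^{n+1}$ is $r_q$, and its restriction to $J\subseteq P$ is $r_J$. The unit vectors are $e_1,\dots,e_n,e_q$.

**Defs 2** Let $\eta_i$ be the number of winning coalitions that lose when player $i$ is removed. The *Banzhaf index* is $\beta_i=\eta_i/\sum_j\eta_j$. By monotonicity,

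$$\eta_i=|\{S\text{ winning}: i\in S\}|-|\{S\text{ winning}: i\notin S\}|. \tag{1}$$

**Defs 3** A *test* returns the sign ($-$, $0$ or $+$) of an expression.

- A *quota test* uses $w(S)-q$, for any coalition $S$.
- A *local test with scope* $I\subseteq P$ uses a real polynomial, of any degree, in $q$ and the weights $w_i$, $i\in I$.
- A *comparison with scope* $I$ is a local test of the form $w(S)-w(T)$ with $S,T\subseteq I$.

**Defs 4** A *deterministic algorithm* for $n$ players is a finite decision tree with tests at inner nodes and outputs at leaves. Computation between tests is free. A *randomized algorithm* is a distribution over finitely many trees that is correct with probability at least $2/3$ on every game.

We use the standard bound on the number of faces of a hyperplane arrangement. The vectors of a subspace of $\mathbb R^K$ of dimension at most $t$ have at most $\sigma(K,t)$ different sign patterns, where

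$$\sigma(K,t)=\sum_{i\le t}\binom Ki2^i,\qquad \sigma(K,t)\le(2\mathrm eK/t)^t\quad\text{for }1\le t\le K. \tag{2}$$

## 3 Problem

Fix a player $p$. We ask how many tests are needed to compute $\beta_p$ when all quota tests are allowed but the scopes of local tests are restricted.

The algorithm of [15] uses two scopes, the halves $A$ and $B$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Merging and dividing its lists requires comparisons inside a half, and its sweep makes quota tests. Here we skip list entries with coefficient zero, which contribute nothing, and for real weights we read "$\le q-1$" as "$<q$".

Our lower bounds count only quota tests and concern a single index. Our upper bounds count all tests and give all indices.

## 4 Known solutions

Partitioning was introduced by Horowitz and Sahni [8] for Subset Sum, the problem of deciding whether some coalition weighs exactly $q$. Klinz and Woeginger [12] used it to compute all Banzhaf indices in time $O(n^22^{n/2})$, and [15] removed one factor $n$.

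Faster methods exist outside our models. For integer weights, Kakimura and Terai [9] compute all Banzhaf indices with $O(n+q\log q)$ arithmetic operations. Integer Subset Sum can now be solved with an exponent below $1/2$ [13,17]. With unrestricted additions and comparisons, real weights can be replaced by equivalent integers [6].

For unrestricted linear decision trees, Subset Sum needs $\Omega(n^2)$ tests [4], and Meyer auf der Heide [16] showed that polynomially many suffice. Kane, Lovett and Moran [10] reached $\tilde O(n^2)$ with quota tests and comparisons of unrestricted scope. Some restriction is therefore necessary for an exponential lower bound.

The closest lower bounds are for restricted linear trees. Ukkonen [20] proved exponential bounds for NP-complete problems when tests are limited to the hyperplanes defining the problem, or to certain larger classes. For fixed $r$, Erickson [5] proved that $r$-SUM needs $\Omega(n^{\lceil r/2\rceil})$ linear tests on at most $r$ variables. Ailon and Chazelle [1] treated growing $r$ and somewhat wider tests, using error-correcting codes. We are not aware of earlier work that locates the scope size at which the complexity of Subset Sum or of power indices stops being exponential.

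## 5 Outline of the solution

For the lower bounds we take a subspace of games on which many coalitions weigh exactly $q$, and raise the quota slightly. We then look for a small perturbation that the local tests cannot see and that makes an untested coalition win. Perturbation adversaries of this kind appear in [5,1]. Cutting a single vertex off the cube is a familiar device from learning theory [3].

Section 6 gives a version that tolerates polynomial tests which see a few directions of the perturbation. Section 7 constructs coalitions for which scopes of size $(1/2-\varepsilon)n$ see no direction, and scopes of size $(1-\varepsilon)n$ see only boundedly many. It adapts expander codes [19] and distance amplification [2] to real coefficients.

For the polynomial upper bound we use the pigeonhole argument on sorted chains from [10,11], and the halving method of Moshkov and Hegedűs (see [7]). The additional observation is that a large family of coalitions contains a long chain of allowed comparisons, unless it contains a large error-correcting code. Codes with distance above $n/2$ are small.

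## 6 Technical problem

**Input:**

- A set of players $J\subseteq P$.
- A linear subspace $U\subseteq\mathbb R^{n+1}$ that is *admissible*: it contains $e_p+e_q$ and $(1,\dots,1,s)$ for some $1\le s\le n/2$.

A coalition $S$ is *tied* if $h_S\perp U$. Every tied coalition contains $p$ and has $s$ members. Let $X\subseteq\{0,1\}^J$ be the set of *traces* $S\cap J$ of tied coalitions. We assume $X\neq\emptyset$.

To a local test with scope $I$ we assign the space $L$ of vectors supported on $I$ and the quota coordinate. To a comparison we assign instead the smaller space $L=\mathbb R(h_S-h_T)$. In both cases the tested polynomial is invariant under translation by $L^\perp$.

For a set of local tests, let $R$ be the sum of their spaces $L\cap U^\perp$. The *rank* of the set is the dimension of $\{(r_J,r_q):r\in R\}$. The rank of a union is at most the sum of the ranks.

**Problem:**

How many quota tests are needed if the local tests have small rank?

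**Theorem 1**

(a) For every finite collection of deterministic algorithms for $\beta_p$ there is one game on which each of them makes at least $|X|/\sigma(|J|,t)-1$ quota tests. Here $t$ is the rank of the local tests that the algorithm makes on this game.

(b) If all local tests of a randomized algorithm for $\beta_p$ have rank 0, then on some game it makes at least $|X|/3$ quota tests in expectation.

**Proof** For each polynomial $\varphi$ used in a local test of one of the trees, write

$$\varphi(z+\delta e_q)=\sum_j\delta^j\varphi_j(z)\qquad(z\in U).$$

Let $\varphi^*$ be the first $\varphi_j$ that is not identically zero on $U$, if there is one. Fix $z\in U$ close to $(1,\dots,1,s)$ such that every $\varphi^*(z)\ne0$ and $\langle h_S,z\rangle\neq0$ for every untied $S$. This only requires avoiding the zeros of finitely many non-zero polynomials on $U$.

The *base game* is $z+\delta e_q$. For $v\in\mathbb R^{n+1}$ the *perturbed game* is $z+\delta(e_q+v)$. The path of the base game in each tree is the same for all small $\delta>0$. We will use finitely many vectors $v$, so one small $\delta$ serves for all of them. Three facts hold.

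*(i) If $v\perp L\cap U^\perp$, the local test gives the same answer on both games.* Write $v=v'+v''$ with $v'\in U$ and $v''\in L^\perp$. The perturbed value is $\sum_j\delta^j\varphi_j(z+\delta v')$. Both values have the sign of $\varphi^*(z)$, or both vanish if there is no $\varphi^*$.

*(ii) Quota tests of untied coalitions give the same non-zero answer on both games.* This follows from the choice of $z$. For a tied $S$, the value $w(S)-q$ is $-\delta$ in the base game and $\delta(\langle h_S,v\rangle-1)$ in the perturbed game.

*(iii) If the maximum of $\langle h_S,v\rangle$ over tied $S$ equals 1, the two games have different $\beta_p$.* Some tied coalitions become winning and nothing else changes. They contain $p$ and have at most $n/2$ members. By (1), $\eta_p$ increases and $\sum_i\eta_i$ does not.

For (a), consider the base path in one tree, and let $R$ be the space defined by its local tests. Fix $y_0\in X$. Let $Y$ consist of $y_0$ and the traces of the tied coalitions whose quota tests lie on the path. Put

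$$Z=\{r_J+r_qy_0:r\in R\}\subseteq\mathbb R^J,\qquad \dim Z\le t.$$

We claim that

$$X\subseteq\operatorname{conv}(Y)+Z. \tag{3}$$

Otherwise separation gives $u\in\mathbb R^J$ with $u\perp Z$ and $\max_X\langle u,\cdot\rangle>\max_Y\langle u,\cdot\rangle$. Scale it so that $\max_{x\in X}\langle u,x-y_0\rangle=1$. Let $v_J=u$ and $v_q=\langle u,y_0\rangle$, with all other coordinates zero.

Then $v\perp R$ and $\langle h_S,v\rangle=\langle u,S_J-y_0\rangle$. The latter is below 1 for every tested tied coalition. By (i) and (ii) both games reach the same leaf, contradicting (iii). This proves (3).

Now write $x\in X$ as $\sum_{y\in Y}\lambda_yy+\zeta$, a convex combination plus a vector $\zeta\in Z$. Pick $y$ with $\lambda_y>0$. The coordinates of the combination lie in $[0,1]$, so

$$x_i=\begin{cases}1&\zeta_i>0\\0&\zeta_i<0\\y_i&\zeta_i=0.\end{cases}$$

Thus $y$ and the sign pattern of $\zeta$ determine $x$. Hence $|X|\le|Y|\,\sigma(|J|,t)$, which gives (a).

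For (b), take $y\in X$ and let $v_J=2y-(1,\dots,1)$ and $v_q=|y|-1$, with zeros elsewhere. Since the rank is 0, fact (i) applies to every local test. For a tied $S$, the number $\langle h_S,v\rangle$ is 1 minus the Hamming distance from $S_J$ to $y$.

A tree therefore distinguishes the two games only if its base path tests a tied coalition with trace $y$. By (iii) this must happen with probability at least $1/3$. Summing over $y$ gives (b). ∎

In the base game no coalition weighs exactly $q$, while in each perturbed game used above one does. So Theorem 1, and every lower bound derived from it, also holds for Subset Sum.

## 7 Families of tied coalitions

Suppose that the coalitions of a family all contain $p$ and have a common size $s\le n/2$. Then the orthogonal complement $U$ of their vectors $h_S$ is admissible, and they are all tied. We call it the *subspace of the family*.

**Theorem 2** For every $\rho>0$ there is $\kappa\in(0,1)$ such that for all large $K$ there is a set $X_0\subseteq\{0,1\}^K$ with $|X_0|\ge2^{(1-\rho)K}$ and the following property. Every non-zero vector of $V=\operatorname{span}(X_0-X_0)$ has more than $\kappa K$ non-zero coordinates.

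**Proof** Let $K'=\lceil\theta K\rceil$, with $\theta>0$ so small that $\binom{5K+K'}{K'}\le2^{\rho K}$ for large $K$. Form a $K'\times K$ matrix $M$ in which every column is a sum of five independent random unit vectors.

Consider the $5j$ choices made by $j\le\kappa K$ columns. If they hit at most $5j/2$ rows, then at least $5j/2$ choices repeat an earlier one. The probability that this happens for some $j$ columns is at most

$$\binom Kj2^{5j}\left(\frac{5j}{K'}\right)^{5j/2}\le\left(32\mathrm e\,(5/\theta)^{5/2}(j/K)^{3/2}\right)^j\le3^{-j}$$

when $\kappa$ is small. These probabilities sum to less than 1.

So for some $M$, every non-empty set of at most $\kappa K$ columns hits some row exactly once. No non-zero vector of $\ker M$ is then supported on at most $\kappa K$ coordinates.

For $x\in\{0,1\}^K$, the vector $Mx$ is non-negative and integral with sum at most $5K$. It takes at most $2^{\rho K}$ values. Let $X_0$ be a largest preimage. Then $V\subseteq\ker M$. ∎

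The next proof uses two published results.

- **Sampling** [21]. There is an absolute constant $c_0$ with the following property. If a family of subsets of a finite set has VC dimension at most $d\ge1$, and $0<\gamma<1$, then with probability above $1/2$ a sample of $N\ge c_0d/\gamma^3$ independent uniform points estimates the density of every member within $\gamma$.
- **Zero patterns** [18]. Any $m$ polynomials of degree at most $\Delta$ in $a$ variables have at most $\binom{m\Delta+a}{a}$ zero patterns.

**Theorem 3** Let $0<\varepsilon\le1/4$ and $\ell=\lceil\log_2(2/\varepsilon)\rceil$. There is $c_1\ge\varepsilon^{O(1)}$ such that for all large $n$ there are an admissible $U$ and a set $J$ of size $K\ge c_1n$ with at least $2^{K/2}$ traces, for which the set of all local tests with scope $I$ has:

- rank 0, if $|I|\le(1/2-\varepsilon)n$;
- rank at most $\ell$, if $|I|\le(1-\varepsilon)n$.

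**Proof** Put $\gamma=\varepsilon/12$ and take $\kappa$ from Theorem 2 with $\rho=1/2$. Choose $D=O(\log(1/\varepsilon))$ so that a binomial variable with parameters $D,\kappa$ is below $\ell$ with probability at most $\gamma$. Let $\Omega=\{0,1\}^D$.

*Functions.* A subspace of $\mathbb R^\Omega$ of codimension $j$ contains at most a fraction $2^{-j}$ of the functions $f:\Omega\to\{0,1\}$, because $j$ coordinates are determined by the others. Subspaces have VC dimension at most $2^D$, because a shattered set is linearly independent.

Apply sampling to random functions $f_1,\dots,f_b$ and also to $1-f_1,\dots,1-f_b$, with $b=\lceil c_02^D/\gamma^3\rceil\le\varepsilon^{-O(1)}$. Both samples are good with positive probability. This gives a list $F$ of $2b$ functions, in complementary pairs, such that:

> (F) For any $j$ linearly independent vectors in $\mathbb R^\Omega$, at most a fraction $2^{-j}+\gamma$ of $F$ is orthogonal to all of them.

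*Tuples.* Take $X_0\subseteq\{0,1\}^K$ and $V$ from Theorem 2; the value of $K$ is fixed below. Let $Z\subseteq V$ have dimension $j\le\ell$, and draw a tuple $\Gamma$ of $D$ independent random coordinates.

While some non-zero vector of $Z$ vanishes on the coordinates drawn so far, the next coordinate hits its support with probability above $\kappa$. Each hit lowers the dimension of the kernel. So restriction to $\Gamma$ is injective on $Z$ with probability at least $1-\gamma$.

Let $G$ be a $K\times j$ basis matrix of $Z$, and let $G_\Gamma$ consist of the rows listed in $\Gamma$. Injectivity fails exactly when $\det(G_\Gamma^TG_\Gamma)=0$. This is an equation of degree $2j$ in the $jK$ entries of $G$. If the failure sets shatter $m$ tuples, the zero pattern bound gives

$$2^m\le\ell\binom{2\ell m+\ell K}{\ell K}\le\ell\,\bigl(\mathrm e(2m/K+1)\bigr)^{\ell K},$$

so $m=O(\ell^2K)$. By sampling there is an absolute constant $c_2$ such that, for every $N\ge c_2\ell^2K/\gamma^3$, some tuples $\Gamma_1,\dots,\Gamma_N$ satisfy:

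> (T) For every subspace $Z\subseteq V$ of dimension at most $\ell$, restriction to $\Gamma_i$ is injective on $Z$ for at least $(1-2\gamma)N$ indices $i$.

*Players.* Put $N=\lfloor(1-\gamma)n/(2b)\rfloor$ and $K=\lceil c_1n\rceil$. We can choose $c_1\ge\varepsilon^{O(1)}$ so that, for large $n$, (T) is available and $2K+2\le\gamma n$. For large $n$ we also have $2bN\ge(1-2\gamma)n$.

Label each player by a 0/1 function of $x\in X_0$:

- $K$ players, forming $J$, get $x_1,\dots,x_K$, and $K$ others get $1-x_1,\dots,1-x_K$;
- for every $i\le N$ and $f\in F$, a player $(i,f)$ gets $f(x|_{\Gamma_i})$;
- player $p$ gets the constant 1, and the remaining players get 0.

Let $S(x)$ consist of the players whose label is 1 at $x$. It contains $p$, has trace $x$, and has size $K+bN+1\le n/2$. Let $U$ be the subspace of this family.

*Ranks.* Every $r\in U^\perp$ can be written as $\sum_x\xi_xh_{S(x)}$. Fix such coefficients. Define $\lambda_i\in\mathbb R^\Omega$ by letting $\lambda_i(y)$ be the sum of $\xi_x$ over all $x$ with $x|_{\Gamma_i}=y$. Then

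$$r_{(i,f)}=\langle\lambda_i,f\rangle,\qquad r_q=-\sum_y\lambda_i(y),\qquad r_J|_{\Gamma_i}=\sum_y\lambda_i(y)\,y. \tag{4}$$

Consider the vectors of $U^\perp$ supported on $I$ and the quota coordinate. If one of them has $r_q\ne0$, then all its $\lambda_i$ are non-zero. By (F),

$$|I|\ge(1/2-\gamma)\,2bN>(1/2-\varepsilon)n. \tag{5}$$

Suppose next that $j\le\ell$ of them have $r_q=0$ and linearly independent restrictions $r_J$. These restrictions lie in $V$, since $\sum_x\xi_x=0$. By (T) and (4), the $j$ corresponding vectors $\lambda_i$ are independent for at least $(1-2\gamma)N$ indices $i$. By (F),

$$|I|\ge(1-2^{-j}-\gamma)(1-2\gamma)\,2bN\ge(1-2^{-j}-5\gamma)n. \tag{6}$$

Positive rank implies (5), or (6) with $j=1$. In both cases $|I|>(1/2-\varepsilon)n$. Rank above $\ell$ implies (6) with $j=\ell$, and then $|I|>(1-\varepsilon)n$. ∎

## 8 Main result

We begin with the fixed partition of [15].

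**Theorem 4** Let $n\ge6$ and fix the halves $A,B$.

(a) Every randomized algorithm for $\beta_p$ that uses quota tests and local tests with scopes $A,B$ makes at least $2^{\lfloor n/2\rfloor}/12$ quota tests in expectation on some game.

(b) If all scopes of size at most $k(n)=o(n)$ are allowed as well, the bound is still $2^{n/2-o(n)}$.

(c) All indices can be computed with $O(2^{n/2})$ quota tests, comparisons inside the halves, and arithmetic operations.

**Proof** (a) Put $K=\lfloor n/2\rfloor-2$. Choose a player $p'$ in the half that does not contain $p$. Among the other players choose $K$ disjoint pairs $(l,l')$ with $l\in A$ and $l'\in B$. Let $J$ consist of the players $l$.

For $x\in\{0,1\}^J$, let $S(x)$ contain $p$, $p'$, every $l$ with $x_l=1$, and every $l'$ with $x_l=0$. It has $\lfloor n/2\rfloor$ members. If $U$ is the subspace of this family, every $r\in U^\perp$ satisfies

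$$r_p=r_{p'}=r_l+r_{l'}=-r_q\qquad(l\in J). \tag{7}$$

If $r$ vanishes on one half, (7) gives $r_q=0$ and then $r_J=0$. Both scopes have rank 0, and Theorem 1(b) applies with $2^K$ traces.

(b) Fix $\rho>0$ and use only the vectors $x\in X_0$ from Theorem 2. The halves still have rank 0.

Let $r\in U^\perp$ be non-zero on at most $\kappa K$ players. It vanishes on some pair, so $r_q=0$ by (7). Then $r_J\in V$, and so $r_J=0$. Thus scopes of size at most $\kappa K$ have rank 0. Theorem 1(b) gives $2^{(1-\rho)K}/3$ for large $n$, and $\rho$ is arbitrary.

(c) This is a routine refinement of [8,15]. Sort the subsets of each half by adding players one at a time and merging. The lengths double, so this costs $O(2^{n/2})$. One sweep with two pointers then finds, for every $S\subseteq A$, the number $g(S)$ of sets $T\subseteq B$ such that $S\cup T$ wins.

For a player $i\in A$, (1) gives

$$\eta_i=\sum_{S\subseteq A\setminus\{i\}}\bigl(g(S\cup\{i\})-g(S)\bigr).$$

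Replace $g$ by the table $g(S)+g(S\cup\{i\})$ on subsets of $A\setminus\{i\}$, and continue with the next player. The table halves each time, so the total cost is $O(2^{n/2})$. The half $B$ is treated in the same way. ∎

The example in (a) depends on a partition that separates every pair. The next theorem lets the algorithm choose its partitions.

**Theorem 5** Let $m=m(n)=o(n)$. Consider deterministic algorithms for $\beta_p$ that use quota tests and comparisons, with at most $m$ different scopes on each path, each of size at most $\lceil n/2\rceil$. For every finite collection of such algorithms there is a game on which all of them make at least $(4/3)^{n/2-o(n)}$ quota tests.

In particular, take one correct algorithm for each partition into halves. The bound holds even if an oracle selects the best of them for the given weights.

**Proof** Assume $m\ge1$. Put

$$d=\lceil\sqrt{n/m}\,\rceil,\qquad W=\left\lceil3^{\lceil n/2\rceil}2^{(n+1)/d}\right\rceil=3^{n/2}2^{o(n)}.$$

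Choose $a\in\{1,\dots,W\}^n$ uniformly. It is orthogonal to $d$ given independent vectors with probability at most $W^{-d}$. There are at most $2^n$ scopes, and

$$2^n\,3^{d\lceil n/2\rceil}\,W^{-d}\le1/2.$$

So we can fix $a$ such that, within every scope, the vectors with entries in $\{-1,0,1\}$ orthogonal to $a$ span fewer than $d$ dimensions.

Let $q_0$ be the most frequent value of $a(S)$ among coalitions of size $\lfloor n/2\rfloor$ containing $p$. Let $U$ be spanned by $(a,q_0)$, $e_p+e_q$ and $(1,\dots,1,\lfloor n/2\rfloor)$, and take $J=P$. Then

$$|X|\ge\binom{n-1}{\lfloor n/2\rfloor-1}\Big/(nW)=(4/3)^{n/2-o(n)}.$$

The comparisons on any path have rank at most $md=o(n)$. By (2), $\sigma(n,md)=2^{o(n)}$. Theorem 1(a) completes the proof. ∎

The last two theorems of this section establish the threshold at one half.

**Theorem 6** For every $0<\varepsilon\le1/4$ there is $c\ge\varepsilon^{O(1)}$ such that the following holds for large $n$. Each algorithm for $\beta_p$ of either kind below makes at least $2^{cn}$ quota tests, in expectation, on some game.

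(a) Randomized algorithms with quota tests and local tests whose scopes have size at most $(1/2-\varepsilon)n$.

(b) Deterministic algorithms that may in addition use, on each path, $cn$ different scopes of size up to $(1-\varepsilon)n$.

**Proof** Take $U,J$ from Theorem 3 and put $c=c_1/(50\ell)$.

In (a) all local tests have rank 0, and Theorem 1(b) gives $2^{K/2}/3$ quota tests.

In (b) the rank on a path is $t\le\ell cn\le K/50$. By (2),

$$\sigma(K,t)\le(100\mathrm e)^{K/50}<2^{K/6}.$$

Theorem 1(a) gives $2^{K/3}-1$ quota tests. Both bounds exceed $2^{cn}$ for large $n$. ∎

Let $\alpha(n,k)$ be the largest size of a family of coalitions in which every two differ in more than $k$ players.

**Theorem 7** For every $k$ there is a deterministic algorithm that makes $O(n^3\alpha(n,k))$ quota tests and comparisons with scopes of size at most $k$, and determines the sign of $w(S)-q$ for every $S$. It therefore determines all Banzhaf indices. For $k=\lfloor n/2\rfloor$ it makes $O(n^4)$ tests.

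**Proof** Write $\alpha=\alpha(n,k)$. Call $S$ and $T$ *close* if $|S\triangle T|\le k$. Close coalitions may be compared, since their common players cancel.

We first show that every $z\in\mathbb R^{n+1}$ has a *certificate*: a set of $O(\alpha n\log n)$ allowed tests whose answers at $z$ imply all the required signs.

For the coalitions with $w(S)=q$, take quota tests for a basis of their vectors $h_S$. This uses at most $n+1$ tests.

Next go through the coalitions with $w(S)>q$ in non-decreasing order of weight. Skip $S$ if the answers collected so far imply $w(S)>q$. Otherwise *keep* $S$ and add one test:

- If no previously kept coalition is close to $S$, add the quota test of $S$ and give $S$ level 0.
- Otherwise choose a close kept coalition $T$ of greatest level. Compare $S$ with $T$, call $T$ the parent of $S$, and place $S$ one level above $T$.

In both cases $w(S)>q$ is now implied. Two coalitions on the same level are never close, so each level has at most $\alpha$ members.

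Let $H=O(n\log n)$ be the least positive integer with $2^H>(2H+1)^n$. Suppose that level $H$ is reached, along a chain of parents $S_0,\dots,S_H$. Put $d_i=h_{S_i}-h_{S_{i-1}}$.

The $2^H$ subset sums of these vectors take at most $(2H+1)^n$ values, so two coincide. Hence for some $j\ge1$ we have $d_j=\sum_{i<j}\tau_id_i$ with $\tau_i\in\{-1,0,1\}$. It follows that

$$h_{S_j}=h_{S_0}+\sum_{i<j}(1+\tau_i)\,d_i. \tag{8}$$

The answers collected before $S_j$ include $\langle h_{S_0},z\rangle>0$ and imply $\langle d_i,z\rangle\ge0$ for $i<j$. By (8), $S_j$ would have been skipped, a contradiction. So at most $\alpha H$ coalitions are kept.

Coalitions with $w(S)<q$ are handled by applying the same argument to $-z$. This completes the certificate.

**Algorithm:**

A *pattern* is the list of answers to all allowed tests at some point of $\mathbb R^{n+1}$. Maintain the set of patterns consistent with the answers received, and repeat the following steps.

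1. Look for a test such that each of its answers occurs in at most a fraction $1-1/(n+2)$ of the remaining patterns. If there is one, make it and repeat this step.
2. Now every test has a *majority answer*, violated by less than a fraction $1/(n+2)$ of the patterns. Any $n+2$ majority answers are jointly satisfiable, and each defines a convex subset of $\mathbb R^{n+1}$. By Helly's theorem, some point $z^*$ satisfies all of them.
3. Make the tests in a certificate of $z^*$. If all answers agree with $z^*$, output its signs and stop. Otherwise return to step 1.

**Complexity analysis:**

There are at most $3^n+2^n$ different tests, so by (2) there are $2^{O(n^2)}$ patterns. Each test in step 1 removes at least a fraction $1/(n+2)$ of those remaining. Step 1 therefore makes $O(n^3)$ tests in total.

An unsuccessful step 3 receives a non-majority answer, which divides the number of patterns by more than $n+2$. So step 3 runs $O(n^2/\log n)$ times and makes $O(\alpha n^3)$ tests in total.

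Finally, coalitions differing pairwise in more than $n/2$ players correspond to $\pm1$ vectors with pairwise negative inner products. There are at most $n+1$ such vectors in $\mathbb R^n$, which is Plotkin's bound. Hence $\alpha(n,\lfloor n/2\rfloor)\le n+1$. ∎

For fixed $0<\varepsilon\le1/4$ and large $n$, the bound of McEliece, Rodemich, Rumsey and Welch [14] gives

$$\alpha\bigl(n,\lfloor(1/2-\varepsilon)n\rfloor\bigr)\le2^{O(\varepsilon^2\log(1/\varepsilon))n}.$$

By Theorems 6 and 7, the optimal number of tests with scopes of this size is therefore $2^{\varepsilon^{\Theta(1)}n}$.

## 9 Comparison with other bounds

| Tests allowed besides quota tests | Lower bound | Upper bound | Info |
|---|---|---|---|
| Comparisons, any scope | – | $\tilde O(n^2)$ | [10] |
| Comparisons, all scopes of size $\lfloor n/2\rfloor$ | – | $O(n^4)$ | Theorem 7 |
| Local tests, all scopes of size $(1/2-\varepsilon)n$ | $2^{\varepsilon^{O(1)}n}$, randomized | $2^{O(\varepsilon^2\log(1/\varepsilon))n}$ | Theorems 6, 7 |
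| Local tests, $cn$ adaptive scopes of size up to $(1-\varepsilon)n$ | $2^{cn}$, deterministic | $O(2^{n/2})$ | Theorems 4, 6 |
| Comparisons, $o(n)$ adaptive halves | $(4/3)^{n/2-o(n)}$, deterministic | $O(2^{n/2})$ | Theorems 4, 5 |
| Local tests, two fixed halves | $\Omega(2^{n/2})$, randomized | $O(2^{n/2})$ | Theorem 4 |

*Table 1: Numbers of tests for real weights, with fixed $0<\varepsilon\le1/4$ and $c$ as in Theorem 6.*

Among the upper bounds, only $O(2^{n/2})$ is also a bound on running time. As in [15], it assumes unit-cost arithmetic.

## 10 Integer weights

Arbitrary local tests can read bounded integers by binary search, so here we allow only comparisons. For fixed halves, the dependence on $q$ in the $O(nq)$ bound of [15] is then nearly optimal.

**Theorem 8** Let $n\ge4$ and $q\ge8$ be integers. Suppose that a randomized algorithm computes $\beta_p$ for all games with non-negative integer weights and quota $q$, using quota tests and comparisons inside two fixed halves. Then on some game it makes $\Omega(\min(q/\log q,\,2^{n/2}))$ quota tests in expectation.

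**Proof** Let $K$ be the largest integer with $K\le\lfloor n/2\rfloor-1$ and $(K+1)2^{K+1}\le q$. Choose $K$ disjoint pairs of players other than $p$, each with one member in each half. Give both members of pair $l$ the weight $(K+1)2^{l-1}$.

Put $T=(K+1)(2^K-1)$ and $w_p=q-T-K$, so that $w_p>T+K$. The other players get weight 0. This is the base game. Form $2^K$ further games by adding 1 to the weight of one chosen member of every pair.

A comparison inside a half has the same answer in all these games. To see this, cancel common players. If $p$ remains, it outweighs the rest of its half. Otherwise either only zero weights remain, or the base value is a non-zero multiple of $K+1$ and changes by at most $K$.

A coalition without $p$ weighs at most $2T+K<q$. For a coalition with $p$, the base value of $w(S)-q$ is $j(K+1)-K$ for an integer $j$, and it grows by at most $K$. Its sign changes only when $j=0$ and the growth is $K$. This means that the paired players in $S$ are exactly the chosen ones. So each quota test distinguishes the base game from at most one other game.

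The new winning coalitions contain $p$ and one member of each pair. By (1), $\eta_p$ grows and the sum of the other $\eta_i$ is unchanged. That sum is positive, because $\{p\}$ loses and $P$ wins. So $\beta_p$ changes.

As in Theorem 1(b), the algorithm makes at least $2^K/3$ quota tests in expectation on the base game. ∎

## 11 Further research, open problems and conclusion

For algorithms that examine real weights through quota tests and local tests in two fixed halves, the question of [15] has an exact answer: the optimal time is $\Theta(2^{n/2})$. When scopes may change freely, the exponential growth of the number of tests ends precisely at half of the players.

The main open problem is the exponent for a single, optimally chosen partition with comparisons inside its halves. Theorems 4 and 5 place the number of tests between about $1.154^n$ and $1.415^n$.

It is also open how many different halves a deterministic algorithm needs in order to make only polynomially many tests. Theorems 6 and 7 give $\Omega(n)$ and $O(n^4)$. Finally, the power of $\varepsilon$ in Theorem 6 remains to be determined.

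## References

[1] N. Ailon, B. Chazelle. Lower bounds for linear degeneracy testing. *J. ACM* 52, 2005.

[2] N. Alon, J. Bruck, J. Naor, M. Naor, R. Roth. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. *IEEE Trans. Inform. Theory* 38, 1992.

[3] M. Anthony, G. Brightwell, J. Shawe-Taylor. On specifying Boolean functions by labelled examples. *Discrete Appl. Math.* 61, 1995.

[4] D. Dobkin, R. Lipton. A lower bound of $\frac12n^2$ on linear search programs for the knapsack problem. *J. Comput. System Sci.* 16, 1978.

[5] J. Erickson. Lower bounds for linear satisfiability problems. *Chicago J. Theoret. Comput. Sci.*, 1999.

[6] N. Fischer, A. Polak, J. Schmidt. 3SUM is really hard: a real-to-integer reduction. arXiv:2610.10153.

[7] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

[8] E. Horowitz, S. Sahni. Computing partitions with applications to the knapsack problem. *J. ACM* 21, 1974.

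[9] N. Kakimura, Y. Terai. Computing power indices in weighted majority games with formal power series. arXiv:2511.14995.

[10] D. Kane, S. Lovett, S. Moran. Near-optimal linear decision trees for k-SUM and related problems. *J. ACM* 66, 2019.

[11] D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. *FOCS*, 2017.

[12] B. Klinz, G. Woeginger. Faster algorithms for computing power indices in weighted voting games. *Math. Social Sci.* 49, 2005.

[13] B. Li, L. Ye. Subset Sum via partial match. arXiv:2610.10446.

[14] R. McEliece, E. Rodemich, H. Rumsey, L. Welch. New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities. *IEEE Trans. Inform. Theory* 23, 1977.

[15] B. Meglicki. Generating functions partitioning algorithm for computing power indices in weighted voting games. arXiv:1011.6543.

[16] F. Meyer auf der Heide. A polynomial linear search algorithm for the n-dimensional knapsack problem. *J. ACM* 31, 1984.

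[17] OpenAI. Subset Sum in time $O(2^{0.49n})$. Preprint, github.com/openai/math, 2026.

[18] L. Rónyai, L. Babai, M. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *J. Amer. Math. Soc.* 14, 2001.

[19] M. Sipser, D. Spielman. Expander codes. *IEEE Trans. Inform. Theory* 42, 1996.

[20] E. Ukkonen. Exponential lower bounds for some NP-complete problems in a restricted linear decision tree model. *BIT* 23, 1983.

[21] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 1971.
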